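\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{On the Number of Quadratic Relations that Force\\
Physical Realizability of $n$-Level Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many relations of the $SU(n)$ algebra a bilinear quantum stochastic differential equation (QSDE) has to preserve before it is forced to describe an open $n$-level quantum system. The QSDE has constant real coefficients, is driven by finitely many quadrature fields, and starts at the generalized Gell-Mann matrices. A relation is any real linear combination of the $(n^2-1)^2$ self-adjoint commutation and anticommutation identities used in the known criterion. For every $n\ge3$ the answer is exactly two. Two explicit relations, preserved at all times, imply all the others, whereas every single relation is preserved by some non-physical system. It is also shown that exactly $n^2-1$ relations are needed if only commutation identities may be combined, and at most nine if only anticommutation identities may be combined.
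\end{abstract}

\section{Introduction}

A state space model can serve as a coherent quantum controller only if it is \emph{physically realizable}, that is, generated by a Hamiltonian and coupling operators. For linear systems this property is tied to preservation of the canonical commutation relations \cite{JNP}. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James developed the corresponding theory for two-level \cite{D2} and $n$-level systems \cite{Dn}. In \cite{D} they characterized the bilinear QSDEs that preserve all commutation and anticommutation relations of $SU(n)$, and showed that physically realizable systems do so; see also the journal version \cite{DS}. Similarly, the full product rule underlies the structure equations of Evans and Hudson \cite{EH} and the quasilinear systems of Vladimirov and Petersen \cite{VP}. With $s=n^2-1$ system variables, the criterion of \cite{D} imposes $s^2$ operator identities.

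The purpose of this paper is to find how far that hypothesis can be reduced. A \emph{relation} will mean a real linear combination of these $s^2$ identities, each written in self-adjoint form. Relations therefore have degree two, and they cannot be merged by summing their squares. A set of relations is \emph{determining} if every QSDE of the class studied in \cite{D} that preserves it at all times is physically realizable. The set is fixed in advance and must work for any number of fields. For $n\ge3$ the following values are obtained.
\begin{center}
\begin{tabular}{lll}
\hline
Relations allowed & Test & Smallest sufficient number\\
\hline
arbitrary & preservation for all $t$ & exactly $2$\\
commutation only & preservation for all $t$ & exactly $n^2-1$\\
anticommutation only & preservation for all $t$ & between $2$ and $9$\\
arbitrary & It\^o coefficients at $t=0$ & exactly $n^2-1$\\
\hline
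\end{tabular}
\end{center}
The last row marks the limit of the method of \cite{D}, which equates It\^o coefficients at the initial time. The lower bound in the first row comes from the Poincar\'e--Hopf theorem on a flag manifold. The upper bound comes from applying the It\^o rule repeatedly, which produces sums of squares. Its main difficulty is a cross term created by the noncommuting quadratures, which is removed by an argument on representations of $SU(2)$.

Some related work lies outside control theory. Bre\v{s}ar and \v{S}penko \cite{BS} characterize derivations of matrix algebras by conditions weaker than the Leibniz rule. Their method needs the solutions to form a Lie algebra, which is not known in advance here. Matrix rings have presentations with a bounded number of relations \cite{K}, but these use two generators and have degree growing with $n$. The two relations found here are not a presentation, since even commuting scalars can satisfy them. Finally, Lemma \ref{le:domain} below is modelled on Choi's multiplicative domain \cite{Choi}, although no positivity of the evolution is assumed.

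Section \ref{sec:alg} sets up the algebra and proves two auxiliary lemmas. Section \ref{sec:pr} describes the QSDEs and reduces preservation to a finite-dimensional condition. The results in the table are proved in Section \ref{sec:main}, and conclusions are drawn in Section \ref{sec:concl}.

\section{The Algebra of $SU(n)$ and its Relations}\label{sec:alg}

Let $M_n$ denote the complex $n\times n$ matrices, with matrix units $e_{jk}$ and inner product $\langle Z,Z'\rangle=\Tr(Z^\dagger Z')$. The generalized Gell-Mann matrices $\lambda_1,\dots,\lambda_s$ are Hermitian and traceless, and they satisfy
\[
\lambda_j\lambda_k=\frac2n\delta_{jk}I+\sum_l(\ii f_{jkl}+d_{jkl})\lambda_l,
\qquad
\sum_k\lambda_kZ\lambda_k=2\Tr(Z)I-\frac2nZ .
\]
They are labelled so that $\lambda_s$ is a multiple of $\operatorname{diag}(1,\dots,1,1-n)$. For a vector $x$ of $s$ symmetric operators, put $\Theta^-(x)_{jk}=\sum_lf_{jkl}x_l$ and $\Theta^+(x)_{jk}=\sum_ld_{jkl}x_l$ as in \cite{D}, and define
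\[
\Gamma^-=\ii\left([x,x^T]-2\ii\Theta^-(x)\right),\qquad
\Gamma^+=\{x,x^T\}-\frac4nI-2\Theta^+(x).
\]

\begin{definition}
A \emph{relation} is a real linear combination of entries of $\Gamma^-$ and $\Gamma^+$, equated to zero. It is a \emph{commutation relation} if only $\Gamma^-$ is used, and an \emph{anticommutation relation} if only $\Gamma^+$ is used.
\end{definition}

Relations will be encoded by linear maps on $M_n$. The trace of such a map is written $\tr$, and its adjoint is marked by $\dagger$. Let $\ell_aZ=aZ$, $r_aZ=Za$ and $\kb{a}{b}Z=\langle b,Z\rangle a$. Let $\pi$ be the linear map with $\pi(I)=I$ and $\pi(\lambda_j)=x_j$. Define $Q$ and $m$ by linear extension of
\[
Q(\kb{a}{b})=\pi(a)\pi(b^\dagger),\qquad m(\kb{a}{b})=ab^\dagger .
\]
Then $m(R)=\sum_{j,k}R(e_{jk})e_{kj}$, and hence
\begin{equation}\label{eq:m}
m(R^\dagger)=m(R)^\dagger,\qquad m(\ell_a)=na,\qquad \Tr(a\,m(R))=\tr(\ell_aR).
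\end{equation}
The relations are exactly the equations $Q(R)=0$ with $R=R^\dagger$ and $m(R)=0$. Indeed, both descriptions give all formally self-adjoint polynomials of degree at most two that vanish at $x=\lambda$, because such a polynomial is fixed by its quadratic part. The map $R$ is also called a relation. For Hermitian $a$, an example is
\[
R_a=\ell_a-\frac n2\left(\kb{a}{I}+\kb{I}{a}\right),\qquad
Q(R_a)=\sum_{j,k}\pi(ae_{jk})\pi(e_{kj})-n\,\pi(a).
\]
In particular, $R_I$ is the \emph{Casimir relation} $x^Tx=2s/n$.

A map is \emph{real} if it sends Hermitian matrices to Hermitian matrices, and \emph{imaginary} if it is $\ii$ times a real map. For Hermitian $a$, the self-adjoint maps $\ell_a+r_a$ and $\ell_a-r_a$ are real and imaginary, respectively. One has
\begin{equation}\label{eq:parity}
\tr(SS')=0\quad\text{if $S$ is real, $S'$ is imaginary, and both are self-adjoint,}
\end{equation}
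since this trace is both real and purely imaginary.

Let $\mathfrak E$ be the space of real maps $E$ with $EI=0$. Its real dimension is $s(s+1)$. The derivations in $\mathfrak E$ are the skew-adjoint maps $D_H=\ii[H,\cdot\,]$ with $H$ Hermitian, and they form a subspace of dimension $s$. For $E\in\mathfrak E$ put
\[
\Delta_ER=ER+RE^\dagger .
\]
The maps $\kb{a}{b^\dagger}-\kb{ab}{I}$ span $\ker m$, and
\begin{equation}\label{eq:leibniz}
m\Delta_E\left(\kb{a}{b^\dagger}-\kb{ab}{I}\right)=E(a)b+aE(b)-E(ab).
\end{equation}
Thus $m\Delta_E$ vanishes on $\ker m$ if and only if $E$ is a derivation.

The first lemma will remove the cross term mentioned in the introduction. Standard facts on compact groups are taken from \cite{BtD}.

\begin{lemma}\label{le:su2}
Let $SU(2)$ act unitarily on $\C^n$, with angular momentum matrices $J_1,J_2,J_3$. Let $\psi,\chi$ be orthonormal vectors, and put $X_g=g\psi\psi^\dagger g^\dagger$ and $Y_g=g\chi\chi^\dagger g^\dagger$. If $E\in\mathfrak E$ and
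\[
\mu=-\ii\left([EX_g,Y_g]+[X_g,EY_g]\right)
\]
does not depend on $g\in SU(2)$, then $\Tr(J_l\mu)=0$ for $l=1,2,3$.
\end{lemma}

\begin{proof}
Let $\cV=\{\psi,\chi\}^\perp$. The expectation of $\mu$ vanishes in every common eigenvector of $X_g$ and $Y_g$. Hence every $F$ in the real span of the matrices $g^\dagger\mu g$ satisfies
\begin{equation}\label{eq:null}
z^\dagger Fz=0\qquad\text{for } z\in\{\psi,\chi\}\cup\cV .
\end{equation}
Suppose that the conclusion fails. Then $F\mapsto(\Tr J_lF)_l$ maps this span equivariantly onto $\re^3$. By complete reducibility it has an equivariant right inverse $v\mapsto F_v=\sum_lv_lF_l$. In particular, $\Tr(J_3F_3)=1$.

Let $U$ be the smallest invariant subspace containing $\psi$ and $\chi$. Since $U^\perp\subset\cV$, each $F_v$ has zero compression to $U^\perp$. One may therefore replace $\C^n$ by $U$, $\cV$ by $\cV\cap U$, and $F_v$ by its compression to $U$, keeping all the properties above.

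The matrix $F_3$ commutes with $J_3$, and conjugation by the half-turn $w$ about the first axis changes the sign of both. Thus
\[
F_3=\sum_{i=1}^p\alpha_i\left(z_iz_i^\dagger-wz_iz_i^\dagger w^\dagger\right),\qquad
J_3z_i=\kappa_iz_i,\qquad 2\sum_i\alpha_i\kappa_i=1,
\]
where $\alpha_i>0$ and the $z_i$ are an orthonormal basis of the positive spectral subspace of $F_3$. By \eqref{eq:null}, the positive spectral subspace of each $F_v$ meets $\cV$ trivially. So $p$ is $1$ or $2$.

\emph{Case $p=2$.} The function $g\mapsto\det\left((\psi,\chi)^\dagger g\,(z_1,z_2)\right)$ has no zero. Its winding number along the loop $e^{\ii\theta J_3}$, $0\le\theta\le4\pi$, is $2(\kappa_1+\kappa_2)$. Since $SU(2)$ is simply connected, $\kappa_2=-\kappa_1$, and then $\kappa_1\neq0$.

For $v\ne0$, the form of $F_v$ vanishes on $\cV+\ker F_v$, so this space has codimension at least two. Hence $\ker F_v\subset\cV$, and $\psi,\chi$ lie in the range of $F_v$. It follows that the range of $F_3$ contains all $g\psi$ and $g\chi$, and so equals $U$. Therefore $\dim U=4$, and the weights are $\pm\kappa_1$, each twice. This forces $U=\C^2\otimes\C^2$, $J_l=\frac12\sigma_l\otimes I$ and $F_l=\sigma_l\otimes\alpha$, where $\sigma_l$ are the Pauli matrices and $\alpha$ is invertible. Every $F_l$ maps $\cV$ onto $\cV^\perp$, so $\cV$ is invariant under all $F_k^{-1}F_l=\sigma_k\sigma_l\otimes I$. Then the span of $\psi$ and $\chi$ is invariant, which contradicts $\dim U=4$.

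\emph{Case $p=1$.} Here $\kappa_1>0$. With $J_\pm=J_1\pm\ii J_2$, equivariance gives $[J_-,[J_+,F_3]]=2F_3$. Take the expectation of this identity in $z=J_+z_1$. Since $F_3z=F_3J_+z=0$, it reduces to $(J_-z)^\dagger F_3J_-z=\alpha_1\|z\|^4=0$. Thus $z_1$ is a highest weight vector and generates an irreducible subspace $U_0$ of spin $\kappa_1$. All $F_l$ are supported on $U_0$, where they equal $cJ_l$ for some $c\ne0$ by the Wigner--Eckart theorem. As $F_3$ has rank two, the spin is $\frac12$ or $1$.

Call $z\in U_0$ \emph{null} if $z^\dagger J_lz=0$ for all $l$. By \eqref{eq:null}, the projections onto $U_0$ of $\psi$, of $\chi$ and of every vector in $\cV$ are null. They also span $U_0$. Spin $\frac12$ has no nonzero null vector, so it is excluded. For spin $1$, identify $U_0$ with $\C^3$ carrying the real rotations. The null vectors are the complex multiples of real vectors, so the projection of $\cV$ has dimension at most one. Then $U_0\cap\cV^\perp$ has dimension two, and $\psi,\chi$ are multiples of orthogonal real vectors in $U_0$. Some rotation exchanges $\psi\psi^\dagger$ and $\chi\chi^\dagger$. This gives $\mu=-\mu$, a contradiction.
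\end{proof}

The second lemma concerns the defect
\[
c_E(a,b)=\ii\left([Ea,b]+[a,Eb]-E[a,b]\right).
\]
The contraction of this defect with the tensor $f$ is used in the proof of \cite[Lemma 3]{D}, where the unknown matrix is assumed antisymmetric. A small perturbation makes that assumption unnecessary.

\begin{lemma}\label{le:contraction}
Let $n\ge3$, and let $\epsilon\ne0$ be real and sufficiently small in terms of $n$. If $E\in\mathfrak E$ satisfies
\[
\sum_{j,k}f_{ljk}\,c_E(\lambda_j,\lambda_k)=\epsilon\,c_E(\lambda_l,\lambda_s),\qquad l=1,\dots,s,
\]
then $E$ is a derivation.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the space of traceless Hermitian matrices. The hypothesis reads $\Phi_0(E)+\epsilon\Phi_1(E)=0$, where, for $a\in\mathfrak g$,
\[
\Phi_0(E)a=\frac12\sum_kc_E(\ii[\lambda_k,a],\lambda_k)=\sum_k[\lambda_k,E[\lambda_k,a]]-2nEa,
\qquad \Phi_1(E)a=c_E(a,\lambda_s).
\]
Taking traces gives $\Tr E(2na+\ii\epsilon[a,\lambda_s])=0$. The map $2n-\epsilon D_{\lambda_s}$ is invertible on $\mathfrak g$, so $E\mathfrak g\subset\mathfrak g$. Hence $\Phi_0$ and $\Phi_1$ may be regarded as operators on $\operatorname{End}(\mathfrak g)$. There $\Phi_0$ is symmetric for the trace inner product.

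The kernel of $\Phi_0$ is computed first. For $b,c,Z\in M_n$,
\[
\frac12\sum_k[\lambda_k,b[\lambda_k,Z]c]=\Tr(b)Zc+\Tr(c)bZ-\Tr(bZ)c-\Tr(cZ)b .
\]
Let $\tau_1$ and $\tau_2$ be the linear operations sending $\ell_br_c$ to $\Tr(b\,\cdot)c$ and to $\Tr(c\,\cdot)b$, respectively. Each exchanges two of the four matrix indices of a map, and so is a unitary involution. Both preserve the span $\mathcal S$ of all maps $\ell_b$, $r_b$, $\kb{b}{I}$ and $\kb{I}{b}$. If $\Phi_0(E)=0$, the last display gives $(n+\tau_1+\tau_2)E\in\mathcal S$. The operator $n+\tau_1+\tau_2$ is invertible because $n\ge3$, so $E\in\mathcal S$. Since $E$ is real, it has the form $E_b$, where $E_ba$ is the traceless part of $ba+ab^\dagger$.

Write $b=\eta+\ii H$ with $\eta,H$ Hermitian. Expanding the commutators gives $c_{E_b}(a,a')=2\ii(a\eta a'-a'\eta a)$ modulo scalars. Consequently,
\[
\Phi_0(E_b)a=4\Tr(\eta)\,a,\qquad \Phi_1(E_b)=E_{b'},\qquad b'=-2\ii\lambda_s\eta .
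\]
Thus $\ker\Phi_0=\{E_b:\operatorname{Re}\Tr b=0\}$, and $\Phi_1$ preserves this space.

Suppose that $\Phi_0(E_b)=\Phi_1(E_b)=0$. For orthonormal $p,q$, the matrix $b'pq^\dagger+p(b'q)^\dagger$ is then scalar. It has rank at most two, so it is zero. Hence every $p$ is an eigenvector of $b'$, and $b'$ is scalar. So $\eta$ is a multiple of $\lambda_s^{-1}$. But $\Tr\eta=0$, while $\Tr\lambda_s^{-1}\ne0$ for $n\ge3$. Therefore $\eta=0$ and $E_b=D_H$.

Both $\Phi_0$ and $\Phi_1$ vanish on derivations. If the lemma failed along a sequence $\epsilon\to0$, there would thus be solutions of norm one orthogonal to the derivations. Their images under $\Phi_1$ lie in the range of $\Phi_0$, which is $(\ker\Phi_0)^\perp$. A limit point $E$ then satisfies $\Phi_0(E)=0$ and $\Phi_1(E)\in\ker\Phi_0\cap(\ker\Phi_0)^\perp=\{0\}$. So $E$ is a derivation, a contradiction.
\end{proof}

\section{Physical Realizability and Preserved Relations}\label{sec:pr}

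The systems considered are those of \cite{D}, namely
\begin{equation}\label{eq:qsde}
dx=(A_0+Ax)\,dt+\sum_{k=1}^{n_w}\left(B_{1k}x\,d\bar W_{1k}+B_{2k}x\,d\bar W_{2k}\right),\qquad x(0)=\lambda,
\end{equation}
with $A_0\in\re^s$ and $A,B_{ik}\in\re^{s\times s}$. The nonzero It\^o products are
\[
d\bar W_{ik}\,d\bar W_{ik}=dt,\qquad d\bar W_{1k}\,d\bar W_{2k}=-d\bar W_{2k}\,d\bar W_{1k}=\ii\,dt .
\]
The solution is defined on the domain spanned by vectors of $\C^n$ tensored with exponential vectors of step functions \cite{HP,P}. It may be unbounded, so a product of two system variables is understood as a sesquilinear form on this domain.

Write $\pi_t$ and $Q_t$ for $\pi$ and $Q$ evaluated at $x(t)$. Then \eqref{eq:qsde} is equivalent to
\[
d\pi_t(Z)=\pi_t(\cG Z)\,dt+\sum_{i,k}\pi_t(\cB_{ik}Z)\,d\bar W_{ik},
\]
where $\cG,\cB_{ik}\in\mathfrak E$ are given by $\cG\lambda_j=(A_0+A\lambda)_j$ and $\cB_{ik}\lambda_j=(B_{ik}\lambda)_j$.

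\begin{definition}
System \eqref{eq:qsde} has \emph{realizable noise} if $\cB_{ik}=D_{b_{ik}}$ for some Hermitian matrices $b_{ik}$. In that case put $L_k=b_{2k}-\ii b_{1k}$ and, for Hermitian $H$,
\[
\cL Z=\ii[H,Z]+\sum_k\left(L_k^\dagger ZL_k-\tfrac12\{L_k^\dagger L_k,Z\}\right).
\]
The system is \emph{physically realizable} if it has realizable noise and $\cG=\cL$ for some $H$.
\end{definition}

This says that \eqref{eq:qsde} is the Heisenberg equation of the triple $(I,L,H)$, as in \cite{Dn,D}. No output equation is prescribed here.

\begin{definition}
A relation $R$ is \emph{preserved} if $Q_t(R)=0$ for all $t\ge0$. A set of relations is \emph{determining} if every system \eqref{eq:qsde}, with any $n_w$, that preserves it is physically realizable. It is \emph{determining at $t=0$} if physical realizability already follows when all It\^o coefficients of $dQ_t(R)$ vanish at $t=0$ for each $R$ in the set.
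\end{definition}

With $N_k=\cB_{1k}-\ii\cB_{2k}$, the quantum It\^o formula gives
\begin{equation}\label{eq:ito}
dQ_t(R)=Q_t(\hat\cG R)\,dt+\sum_{i,k}Q_t(\Delta_{\cB_{ik}}R)\,d\bar W_{ik},
\qquad \hat\cG R=\Delta_\cG R+\sum_kN_kRN_k^\dagger .
\end{equation}
Let $\cW$ be the complex space of all maps $R$ such that $Q_t(R)=0$ for all $t\ge0$.

\begin{lemma}\label{le:W}
The space $\cW$ is the largest subspace of $\ker m$ that is invariant under $\hat\cG$ and all $\Delta_{\cB_{ik}}$.
\end{lemma}

\begin{proof}
Let $\Psi_t(R)\in M_n$ be the partial matrix element of $Q_t(R)$ between the exponential vectors of step functions $f$ and $g$, divided by their inner product. By \eqref{eq:ito},
\[
\dot\Psi_t=\Psi_t\circ\Big(\hat\cG+\sum_{i,k}c_{ik}(t)\Delta_{\cB_{ik}}\Big),\qquad\Psi_0=m .
\]
Here $c_{1k}=g_k+\bar f_k$ and $c_{2k}=-\ii(g_k-\bar f_k)$ are arbitrary complex step functions. So $R\in\cW$ if and only if $m\,e^{t_1\Omega_1}\cdots e^{t_p\Omega_p}R=0$ for all $p$, all $t_j\ge0$ and all $\Omega_j\in\hat\cG+\operatorname{span}\{\Delta_{\cB_{ik}}\}$. By differentiation and power series expansion, this holds exactly when every word in $\hat\cG$ and the $\Delta_{\cB_{ik}}$ sends $R$ into $\ker m$.
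\end{proof}

In particular, a set that is determining at $t=0$ is determining.

For a system with realizable noise, the following notation is used from now on. Fix any $H$, and put
\[
E=\cG-\cL,\qquad \hat\cL=\hat\cG-\Delta_E,\qquad h=\sum_k[L_k,L_k^\dagger]=2\ii\sum_k[b_{2k},b_{1k}].
\]
Changing $H$ changes $E$ by a derivation, and the system is physically realizable exactly when $E$ is a derivation. One has $N_k=[L_k^\dagger,\cdot\,]$ and $N_k^\dagger=[L_k,\cdot\,]$. Direct expansion gives
\begin{align*}
\cL(a)b+a\cL(b)+\sum_k[L_k^\dagger,a][b,L_k]&=\cL(ab),\\
\cL(aZ)+a\cL^\dagger(Z)+\sum_k[L_k^\dagger,a[L_k,Z]]&=\cL(a)Z+aZh .
\end{align*}
The first of these is Lindblad's identity \cite{Lind}. They yield
\begin{equation}\label{eq:Lhat}
m\hat\cL=\cL m,\qquad \hat\cL R_a=R_{\cL a}+\ell_ar_h .
\end{equation}
Hence $m\hat\cG=m\Delta_E$ on $\ker m$, and Lemma \ref{le:W} gives
\begin{equation}\label{eq:key}
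m\Delta_ER=0\qquad\text{for every }R\in\cW .
\end{equation}

Part (i) of the next lemma is a coordinate-free form of the known criterion \cite{D,EH}.

\begin{lemma}\label{le:reduce}
Let $\mathcal R$ be a set of relations.
\begin{enumerate}
\item[(i)] System \eqref{eq:qsde} preserves all relations if and only if it is physically realizable.
\item[(ii)] $\mathcal R$ is determining if $E$ is a derivation for every system with realizable noise that preserves $\mathcal R$.
\item[(iii)] $\mathcal R$ is determining at $t=0$ if and only if every $E\in\mathfrak E$ with $m\Delta_ER=0$ for all $R\in\mathcal R$ is a derivation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\cW=\ker m$, then Lemma \ref{le:W} and \eqref{eq:leibniz} show that the noise is realizable, and \eqref{eq:key} shows that $E$ is a derivation. Conversely, for a physically realizable system, $\ker m$ is invariant under $\hat\cG$ and all $\Delta_{\cB_{ik}}$ by \eqref{eq:leibniz} and \eqref{eq:Lhat}.

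(ii) Take any system preserving $\mathcal R$. Its space $\cW$ is invariant under $\Delta_{\cB_{ik}}$. By Lemma \ref{le:W}, the noise-free system with drift $\cB_{ik}$ also preserves $\mathcal R$. Zero noise is realizable, so $\cB_{ik}$ is a derivation by hypothesis. The hypothesis now applies to the original system.

(iii) At $t=0$ the coefficients in \eqref{eq:ito} are $m\Delta_{\cB_{ik}}R$ and $m\hat\cG R$. For sufficiency, apply the stated condition first to each $\cB_{ik}$ and then to $\cG-\cL$. For necessity, use the noise-free system with drift $E$.
\end{proof}

\section{Smallest Determining Sets of Relations}\label{sec:main}

The main results are given in this section, beginning with the lower bound. The counterexample is always a rotation of two off-diagonal Gell-Mann matrices, taken in a basis that depends on the relation.

\begin{theorem}\label{th:one}
Let $n\ge3$. For every relation $R$ there is a system $dx=Ax\,dt$, with $A$ antisymmetric of rank two, that preserves $R$ and the Casimir relation but is not physically realizable.
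\end{theorem}

\begin{proof}
For orthonormal $p,q\in\C^n$, put
\[
u=pq^\dagger,\qquad P=\kb{u}{u},\qquad P'=\kb{u^\dagger}{u^\dagger},\qquad \cG=\ii(P-P').
\]
The map $\cG$ lies in $\mathfrak E$ and is skew-adjoint of rank two. It therefore defines a system of the stated form, which preserves the Casimir relation. If $w$ is a unit vector orthogonal to $p$ and $q$, then $\cG$ annihilates $pw^\dagger$ and $wq^\dagger$ but not their product $u$. So $\cG$ is not a derivation. It remains to choose $p$ and $q$ so that $R$ is preserved.

Let $z=e^{\ii t}-1$. Then $\pi_t=1+zP+\bar zP'$ and $Q_t(R)=m(\pi_tR\pi_t^\dagger)$. Since $u^2=0$, one has $m(PRP')=m(P'RP)=0$. Using also $m(R)=0$ and $|z|^2=-z-\bar z$, one obtains
\[
Q_t(R)=zT+\bar zT^\dagger,\qquad T=m\big(PR(1-P)+(1-P')RP'\big).
\]
With $y=(1-P)Ru$ and $y'=(1-P')Ru^\dagger$, this matrix is
\[
T=uy^\dagger+y'u=p\,(yq)^\dagger+(y'p)\,q^\dagger .
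\]
Here $p^\dagger yq=\langle u,y\rangle=0$ and $q^\dagger y'p=\langle u^\dagger,y'\rangle=0$. Thus, in an orthonormal basis that begins with $p$ and ends with $q$, the matrix $T$ is strictly upper triangular and is supported on the first row and the last column. In particular, $T+T^\dagger$ has zero compression to each of the three eigenspaces of $O=pp^\dagger-qq^\dagger$. It follows that $[T+T^\dagger,O]=0$ implies $T=0$.

The matrices $O$ form the compact manifold $U(n)/(U(1)\times U(1)\times U(n-2))$. It fibres over $\C P^{n-1}$ with fibre $\C P^{n-2}$, so its Euler characteristic is $n(n-1)\neq0$. The maps $P$ and $P'$, and hence $T$, are smooth functions of $O$. Therefore $O\mapsto\ii[T+T^\dagger,O]$ is a tangent vector field. By the Poincar\'e--Hopf theorem \cite{Mil}, it has a zero. At that point $T=0$, and $R$ is preserved.
\end{proof}

The two relations for the upper bound are defined next. Let
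\[
\psi=\frac{(1,\dots,1)^T}{\sqrt n},\qquad \chi=\frac{(1,\dots,1,1-n)^T}{\sqrt{n(n-1)}},\qquad \xi=\operatorname{diag}(1,2,\dots,n).
\]
Put $X=\psi\psi^\dagger$, $Y=\chi\chi^\dagger$ and $\omega=\ii(\kb{X}{Y}-\kb{Y}{X})$. The map $\omega$ is self-adjoint and imaginary, and it encodes the commutation relation $\ii[\pi(X),\pi(Y)]=0$. The relations $R_I+\omega$ and $R_\xi$ read
\begin{subequations}\label{eq:two}
\begin{align}
\tfrac12\,x(t)^Tx(t)+\ii[\pi_t(X),\pi_t(Y)]&=\frac{n^2-1}{n},\label{eq:two_a}\\
\sum_{j,k=1}^nj\,\pi_t(e_{jk})\,\pi_t(e_{kj})&=n\,\pi_t(\xi).\label{eq:two_b}
\end{align}
\end{subequations}
Each of the next two lemmas deals with one of them.

\begin{lemma}\label{le:skew}
If a system with realizable noise preserves $R_I+\omega$, or preserves $R_I$, then $E^\dagger=-E$.
\end{lemma}

\begin{proof}
Suppose first that $R_I+\omega\in\cW$. Put $S=E+E^\dagger=\Delta_ER_I$ and $\mu=m(S)$. Let $K\subset U(n)$ be the closed group generated by all $e^{\ii tb_{ik}}$, and let $\mathfrak k$ be its Lie algebra. The group $K$ acts by conjugation on $M_n$, and hence on maps. This action fixes $R_I$, and it preserves $\cW$ by Lemma \ref{le:W}. So $R_I+g\cdot\omega\in\cW$ for all $g\in K$, and \eqref{eq:key} gives
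\begin{equation}\label{eq:mu}
\mu=-m\Delta_E(g\cdot\omega)=-\ii\left([EX_g,Y_g]+[X_g,EY_g]\right).
\end{equation}
Now $\ii h$ belongs to $[\mathfrak k,\mathfrak k]$. This algebra is compact and semisimple, so it is spanned by its root subalgebras $\mathfrak{su}(2)$. Each of these integrates to a homomorphism $SU(2)\to K$. Lemma \ref{le:su2} therefore gives $\Tr(h\mu)=0$.

Let $\bar\omega$ be the Haar average of $g\cdot\omega$ over $K$. It is self-adjoint and imaginary, and it commutes with every $\cB_{ik}$. Hence it commutes with every $N_k$ and with $C=\ell_h-r_h$. By \eqref{eq:m}, \eqref{eq:parity} and the average of \eqref{eq:mu},
\begin{equation}\label{eq:cross}
\begin{split}
\tr(Sr_h)&=\tr(S\ell_h)=\Tr(h\mu)=0,\\
\tr(S\bar\omega C)&=\tr(C\Delta_E\bar\omega)=2\tr(\ell_h\Delta_E\bar\omega)=-2\Tr(h\mu)=0 .
\end{split}
\end{equation}
Since $\sum_kN_kN_k^\dagger=-\sum_{i,k}\cB_{ik}^2-\frac12C$, it follows from \eqref{eq:Lhat} that $\cW$ contains
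\[
R'=\hat\cG(R_I+\bar\omega)=S+r_h-\tfrac12\bar\omega C+\Big(\Delta_\cG\bar\omega-\bar\omega\sum_{i,k}\cB_{ik}^2\Big).
\]
The term in parentheses is self-adjoint and imaginary. Thus \eqref{eq:key}, \eqref{eq:parity} and \eqref{eq:cross} give
\[
0=\Tr m(\Delta_ER')=\tr(SR')=\tr(S^2),
\]
and $S=0$. If $R_I\in\cW$, the same calculation applies with $\omega$ replaced by zero, in which case $\mu=0$ directly.
\end{proof}

For $a\in M_n$ define $\delta_a=[E,\ell_a]-\ell_{Ea}$, so that
\[
\delta_a(Z)=E(aZ)-E(a)Z-aE(Z).
\]
This map does not depend on the choice of $H$.

\begin{lemma}\label{le:domain}
Consider a system with realizable noise and $E^\dagger=-E$. Let $a$ be Hermitian, and suppose that $R_a+\Xi\in\cW$ for a map $\Xi$ satisfying
\[
[E,\Xi]=0,\qquad \tr\big(\ell_a[E,\hat\cL\Xi]\big)=0 .
\]
Then $\delta_a=0$. In particular, $R_a\in\cW$ implies $\delta_a=0$.
\end{lemma}

\begin{proof}
Here $\Delta_E=[E,\cdot\,]$. For Hermitian $b$ and $c$, put
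\[
\beta(b,c)=\Tr\big(b\,m\Delta_ER_c\big)=\tr(\ell_b\delta_c)=\tr\big(E[\ell_c,\ell_b]\big)-n\Tr(b\,Ec).
\]
The last expression shows that $\beta$ is antisymmetric. By \eqref{eq:key}, $\beta(\cdot,a)=0$, and hence $\beta(a,\cdot)=0$. By \eqref{eq:Lhat}, the space $\cW$ contains
\[
\hat\cG(R_a+\Xi)=R_{\cG a}+\delta_a+\ell_ar_h+\hat\cL\Xi .
\]
Apply \eqref{eq:key} to this map, multiply by $a$, and take the trace. The first term contributes $\beta(a,\cG a)=0$. The third contributes $\tr(E[\ell_ar_h,\ell_a])=0$, and the fourth contributes zero by hypothesis. Therefore
\[
0=\tr(\ell_a[E,\delta_a])=-\tr([E,\ell_a]\delta_a)=-\tr(\delta_a^2)-\beta(Ea,a)=-\tr(\delta_a^2).
\]
Since $\delta_a$ is self-adjoint, it vanishes.
\end{proof}

\begin{theorem}\label{th:two}
Let $n\ge2$. System \eqref{eq:qsde}, with any number of fields, is physically realizable if and only if \eqref{eq:two_a} and \eqref{eq:two_b} hold for all $t\ge0$. In that case it preserves all commutation and anticommutation relations of $SU(n)$.
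\end{theorem}

\begin{proof}
By Lemma \ref{le:reduce}, it is enough to take a system with realizable noise that preserves $R_I+\omega$ and $R_\xi$, and to show that $E$ is a derivation. Lemma \ref{le:skew} gives $E^\dagger=-E$.

\emph{Step 1: $E$ can be taken to act entrywise.} Let $\cD=\{a\in M_n:\delta_a=\delta_{a^\dagger}=0\}$. The identity
\[
\delta_{ab}=\delta_a\ell_b+\ell_a\delta_b-\ell_{\delta_a(b)}
\]
shows that $\cD$ is a unital $*$-algebra. By Lemma \ref{le:domain} it contains $\xi$, and hence all diagonal matrices. Since $e_{jj}[b,\xi]e_{kk}=(k-j)\,e_{jj}be_{kk}$, one has
\begin{equation}\label{eq:absorb}
[b,\xi]\in\cD\ \Longrightarrow\ b\in\cD .
\end{equation}
The space $\cW$ contains $\Delta_{\cB_{ik}}R_\xi=R_{\cB_{ik}\xi}$. By Lemma \ref{le:domain} and \eqref{eq:absorb}, all $b_{ik}$ lie in $\cD$. So do the $L_k$ and $h$.

The restriction of $E$ to $\cD$ is a derivation into $M_n$. Let $y$ be the average of $E(u)u^\dagger$ over the unitary group of $\cD$. Then $y^\dagger=-y$, and invariance of Haar measure gives $E(v)=[y,v]$ for every unitary $v\in\cD$. Hence $H$ can be chosen so that $E$ vanishes on $\cD$. With this choice, $E$ commutes with $\ell_c$ for all $c\in\cD$. Being real, it also commutes with $r_c$. It therefore commutes with the $*$-algebra $\mathfrak D$ spanned by the maps $\ell_cr_d$ with $c,d\in\cD$. Taking $c$ and $d$ diagonal gives
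\[
Ee_{jk}=\ii\theta_{jk}e_{jk},\qquad \theta_{jk}=-\theta_{kj}\in\re .
\]

\emph{Step 2: $H$ lies in $\cD$.} Put $a=\cL\xi$ and $\Xi=\ell_\xi r_h\in\mathfrak D$. Since $\Delta_ER_\xi=0$, the space $\cW$ contains $\hat\cG R_\xi=R_a+\Xi$. The maps $\cL-D_H$ and $N_k$ lie in $\mathfrak D$, and $a-D_H\xi\in\cD$. Thus, modulo $\mathfrak D$,
\[
\hat\cL\Xi\equiv[D_H,\Xi]\equiv\ell_ar_h+\ell_\xi r_{h'},\qquad h'=D_Hh .
\]
As $\ell_ar_h$ commutes with $\ell_a$, it follows that
\[
\tr\big(\ell_a[E,\hat\cL\Xi]\big)=\tr\big(E\,\ell_{[\xi,a]}r_{h'}\big)=\sum_{j,k}\ii\theta_{jk}[\xi,a]_{jj}h'_{kk}=0,
\]
because $[\xi,a]$ has zero diagonal. Lemma \ref{le:domain} gives $a\in\cD$. So $D_H\xi\in\cD$, and $H\in\cD$ by \eqref{eq:absorb}.

\emph{Step 3: $E$ is a derivation.} Now $\cL$ and all $N_k$ belong to $\mathfrak D$, so $\Delta_E$ commutes with $\hat\cL$. By Lemma \ref{le:W} and \eqref{eq:Lhat},
\[
0=m\,e^{t\hat\cG}(R_I+\omega)=e^{t\cL}\,m\,e^{t\Delta_E}(R_I+\omega)=e^{t\cL}\big(\ii[e^{tE}X,e^{tE}Y]\big).
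\]
Hence $[e^{tE}X,e^{tE}Y]=0$. For $j<n$, the $(j,n)$ entry of this commutator is
\[
\frac{\chi_n-\chi_j}{n}\sum_k\chi_k\,e^{\ii t(\theta_{jk}+\theta_{kn})} .
\]
Its vanishing means that
\[
\sum_{k<n}e^{\ii t(\theta_{jk}+\theta_{kn})}=(n-1)\,e^{\ii t\theta_{jn}}\qquad\text{for all }t\ge0 .
\]
This is the equality case of the triangle inequality, so $\theta_{jk}=\theta_{jn}-\theta_{kn}$ for $j,k<n$. The same formula is trivially true if $j=n$ or $k=n$. Thus $E=D_{H'}$ with $H'=\operatorname{diag}(\theta_{1n},\dots,\theta_{nn})$.
\end{proof}

\begin{corollary}
The smallest determining set has two relations if $n\ge3$, and one relation if $n=2$. For $n\ge3$, the smallest determining set that contains the Casimir relation has three relations.
\end{corollary}

\begin{proof}
For $n\ge3$, combine Theorems \ref{th:one} and \ref{th:two}, noting that $\{R_I,\omega,R_\xi\}$ is determining. For $n=2$, every skew-adjoint element of $\mathfrak E$ is a derivation, since both spaces have dimension three. So $\{R_I\}$ is determining by Lemmas \ref{le:reduce} and \ref{le:skew}, while the empty set is not.
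\end{proof}

Theorem \ref{th:two} depends on the dynamics, because \eqref{eq:two} does not imply the other relations algebraically. To see this, take a Hermitian circulant matrix $\rho$ with $\Tr\rho=1$ and $\Tr\rho^2=n$, and set $\pi(Z)=\Tr(\rho Z)$. Then $Q(\omega)=0$ and $Q(R_a)=\Tr(a(\rho^2-n\rho))$. The matrix $\rho^2-n\rho$ has zero diagonal, so these scalar variables satisfy both relations.

The remaining theorems treat the two kinds of relation separately.

\begin{theorem}\label{th:comm}
Let $n\ge2$. A determining set of commutation relations has at least $n^2-1$ elements. So does any set of relations that is determining at $t=0$. Both bounds are attained. For $n\ge3$, the commutation relations
\begin{equation}\label{eq:srel}
\sum_{j,k}f_{ljk}\Gamma^-_{jk}=\epsilon\,\Gamma^-_{ls},\qquad l=1,\dots,s,
\end{equation}
with $\epsilon\neq0$ sufficiently small, attain both.
\end{theorem}

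\begin{proof}
Along the solution $x(t)=\lambda+tA_0$ of $dx=A_0\,dt$, one has $\Gamma^-=2t\,\Theta^-(A_0)$. Each commutation relation therefore imposes one real linear condition on $A_0\in\re^s$. Fewer than $s$ of them leave a solution $A_0\neq0$. For this solution $\Theta^-(A_0)\ne0$, so the system is not physically realizable.

For an arbitrary relation $R$, the matrix $m\Delta_ER$ is Hermitian. Its vanishing imposes at most $s+1$ real linear conditions on $E\in\mathfrak E$. Hence $s-1$ relations leave a space of dimension at least $s(s+1)-(s-1)(s+1)=s+1$. This exceeds the dimension of the derivations, and Lemma \ref{le:reduce}(iii) gives the second bound.

Finally, $m\Delta_E$ sends the relation $\Gamma^-_{jk}$ to $c_E(\lambda_j,\lambda_k)$. For $n\ge3$, the set \eqref{eq:srel} is thus determining at $t=0$ by Lemmas \ref{le:contraction} and \ref{le:reduce}(iii). For $n=2$, take $\Gamma^-_{12}$, $\Gamma^-_{23}$ and $\Gamma^-_{31}$. If $c_E=0$, then $E$ preserves the traceless matrices and is a Lie derivation of $\mathfrak{su}(2)$, so $E=D_H$ for some $H$.
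\end{proof}

\begin{theorem}\label{th:anti}
For every $n\ge2$ there is a determining set of at most nine anticommutation relations.
\end{theorem}

\begin{proof}
Let $\xi_0$ be the diagonal matrix with entries $5^{-1},-5^{-1},5^{-2},-5^{-2},\dots$, arranged in $\lfloor n/2\rfloor$ pairs and followed by $1$ if $n$ is odd. It is a difference $P_1-P_2$ of orthogonal projections, because $c\sigma_3$ is the difference of the projections $\frac12(I\pm c\sigma_3+\sqrt{1-c^2}\,\sigma_1)$. Let $P_3=\phi\phi^\dagger$, where $\phi$ is the unit vector along $(1,2,\dots,n)^T$, and put $\eta=P_1-P_2+\epsilon P_3$.

The sums $(\xi_0)_{jj}+(\xi_0)_{kk}$ with $j\le k$ are distinct, except that the pairs $(2i-1,2i)$ all give zero. For the eigenvalues of $\eta$, these zero sums become $\epsilon(\phi_{2i-1}^2+\phi_{2i}^2)+O(\epsilon^2)$. So a small $\epsilon>0$ can be fixed such that the eigenvalue sums $\eta_j+\eta_k$, $j\le k$, are all distinct, and $\phi$ has no zero coordinate in an eigenbasis of $\eta$.

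Impose the Casimir relation and, for each $P\in\{P_1,P_2,P_3\}$ with $P'=I-P$, the relations
\[
\pi_t(P)^2=\pi_t(P),\qquad \sum_i\pi_t(Z_i)^2=\Tr(P)\,\pi_t(P),\qquad \sum_i\pi_t(Z_i')^2=\Tr(P')\,\pi_t(P').
\]
Here $Z_i$ and $Z_i'$ run over Hermitian orthonormal bases of $PM_nP$ and $P'M_nP'$. All of these are anticommutation relations. The first two coincide for $P_3$, so there are at most nine.

Consider a system with realizable noise that preserves them. The Casimir relation makes every $x_j(t)$ bounded, and it gives $E^\dagger=-E$ by Lemma \ref{le:skew}. The operator $\pi_t(P)$ is an orthogonal projection. Compressing the two sums of squares by $\pi_t(P')$ and $\pi_t(P)$, respectively, gives $\pi_t(P')\pi_t(Z_i)=0$ and $\pi_t(P)\pi_t(Z_i')=0$. Thus $\pi_t(P)\pi_t(Z)=\pi_t(PZ)$ whenever $Z$ commutes with $P$. By \eqref{eq:leibniz} and \eqref{eq:key}, $\delta_P(Z)=0$ for all such $Z$.

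Taking $Z=P$ shows that $EP$ is off-diagonal with respect to $P$. Hence $EP=D_{H'}P$ for some Hermitian $H'$. The real map $E'=E-D_{H'}$ then satisfies $E'(PZ)=PE'(Z)$ and $E'(ZP)=E'(Z)P$ for the same matrices $Z$. So it preserves $PM_nP$ and $P'M_nP'$. Being skew-adjoint, it also preserves the orthogonal complement of their sum. It therefore commutes with $\Sigma_P$, where $\Sigma_a=\ell_a+r_a$. Equivalently, $[E,\Sigma_P]=\Sigma_{EP}$. By linearity,
\[
[E,\Sigma_\eta]=\Sigma_{E\eta}.
\]

Now work in an eigenbasis of $\eta$. The expectation of the last identity in $e_{jj}$ gives $(E\eta)_{jj}=0$. So $H$ can be chosen to make $E\eta=0$, and then $E$ commutes with $\Sigma_\eta$. The eigenspaces of $\Sigma_\eta$ are the spans of $\{e_{jk},e_{kj}\}$. Since $E$ is real and skew-adjoint, $Ee_{jk}=\ii\theta_{jk}e_{jk}$ with $\theta_{jk}$ real. As shown above, $EP_3$ is the image of $P_3$ under a derivation, so $EP_3=y\phi^\dagger+\phi y^\dagger$ for some $y\in\C^n$. Comparing entries gives
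\[
\theta_{jk}=\operatorname{Im}(y_j/\phi_j)-\operatorname{Im}(y_k/\phi_k).
\]
Hence $E$ is a derivation, and Lemma \ref{le:reduce}(ii) applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

For QSDEs of the form \eqref{eq:qsde} with $n\ge3$, the $(n^2-1)^2$ identities in the criterion of \cite{D} can be replaced by two linear combinations of them, and not by one. If the test is restricted to the initial It\^o coefficients, or to commutation relations, the optimal number is $n^2-1$. With anticommutation relations alone it lies between two and nine, and its exact value has not been determined here. Time-varying coefficients and gauge noise were not considered.

\end{document}
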